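# Density Personalized Group Query with a Single Recurrence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Density-Customized Social Group Query (DCSGQ) asks for a heaviest group in which every member's weighted degree lies in a personal range. Shen et al. derive an approximation guarantee for it from two tables and four types of bags in a nice tree decomposition. We give a proof with one table and one recurrence. We assume positive lower bounds, finite upper bounds, and a given tree decomposition $T$ of width $\omega$. With $M$ discretized density levels, the recurrence finds a group of weight at least $OPT$ in $O(|T|2^\omega M^{2\omega+1})$ time. A separate speed-up finds a group of weight at least $(1-\epsilon)OPT$ in $O(|T|2^\omega M^{2\omega})$ time, which meets the published time bound. In both cases, the upper density bounds hold within a factor $1+\epsilon$. The lower bounds hold exactly in the discretized weights, and within a factor $1-\epsilon$ in the original weights. We show that, unless P = NP, these guarantees cannot be combined with exact lower bounds in the original weights, even at treewidth two.

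## 1 INTRODUCTION

DCSGQ [11] lets each user bound from both sides how strongly she is tied to the rest of a group. The main result of Shen et al. [11, Theorem 2] concerns their algorithm `FSGSel-TD`. It states that, after the edge weights are discretized, a group of weight at least $(1-\epsilon)OPT$ can be found in $O(\omega|T|2^\omega M^{2\omega})$ time, with the density of each member $v$ between $\underline d(v)$ and $(1+\epsilon)\overline d(v)$. Their derivation is long for two reasons.

i) *Overlapping subproblems.* Subproblems are attached to bags, so they share edges. Leaf, Introduce, Forget and Join bags each need their own recurrence and backtracking rule, and Join must subtract what it counts twice.

ii) *Early feasibility tests.* A vertex is tested before all of its edges have been seen. A second table must therefore keep the partial groups that fail the test but may pass it later.

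We attach subproblems to *disjoint sets of edges*, and test a vertex only once, when all of its edges lie in one set. This gives the following results.

- We show that the published statement needs a qualification. Unless P = NP, it is false if its exact lower bounds refer to the original edge weights (Theorem 1). We therefore prove it for the discretized weights, and bound the error in the original weights.
- We give the short proof (Theorem 2), through an algorithm named `Merge`. Like [11], it needs a tree decomposition, positive lower bounds and a finite grid of densities. It loses nothing in the objective and has time exponent $2\omega+1$. For comparison, the Join recurrence of [11], evaluated as written, examines on the order of $M^{2\omega+2}$ pairs of profiles on a bag of $\omega+1$ vertices.
- The printed exponent $2\omega$ thus appears to treat $\omega$ as the bag size, and on that reading Theorem 2 already meets it. We also attain it with $\omega$ equal to the width (Theorem 3). This step is an addition to [11] and is not part of the simplification.

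Section 2 states the problem and the obstruction, and Section 3 discusses earlier work. Section 4 contains the short proof, Section 5 gives the speed-up, and Section 6 concludes.

## 2 PROBLEM FORMULATION AND ANALYSIS

Let $G=(V,E)$ be a simple graph with maximum degree $\Delta\ge1$, vertex weights $w(v)\ge0$ and edge weights $f(e)\ge0$. A *group* is a set $H\subseteq V$, and $w(H)$ is its total weight. The *local density* of $v\in H$ is $d_H(v)=\sum_{uv\in E,\,u\in H}f(uv)$. We write $N_G^h(v_0)$ for the set of vertices within $h$ hops of $v_0$ in $G$.

**Problem: DCSGQ [11].**
**Given:** $G,w,f$, an initiator $v_0$, a hop count $h$, and bounds $\underline d(v)\le\overline d(v)$ for all $v\in V$.
**Find:** a group $H$ of maximum weight $OPT$ such that

- $v_0\in H\subseteq N_G^h(v_0)$;
- $\underline d(v)\le d_H(v)\le\overline d(v)$ for all $v\in H$.

**Definition 1 (Discretization).** Let $0<\epsilon<1$. Assume that $\underline d=\min_v\underline d(v)$ is positive and that all upper bounds are finite. Put

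$$\rho=\frac{\epsilon\,\underline d}{\Delta},\qquad Q=\left\lfloor\frac{(1+\epsilon)\max_v\overline d(v)}{\rho}\right\rfloor,\qquad M=Q+1 .$$

The *discretized density* $\tilde d_H(v)$ is the density under the edge weights $\rho\lceil f(e)/\rho\rceil$.

Note that $M\ge3$ and $M>1/\epsilon$. The step $\rho$ is that of [11], and it is positive only when $\underline d>0$. The published text gives no formula for $Q$. Its tables are indexed by densities, so we let the grid $0,\rho,\dots,Q\rho$ stop at the largest permitted density.

**Definition 2 (Tree decomposition).** A tree decomposition $T$ of width $\omega$ is a tree of $|T|$ *bags*, each a set of at most $\omega+1$ vertices. Both ends of every edge lie in a common bag, and the bags containing any one vertex form a nonempty subtree.

Such a decomposition is part of the input, and arithmetic operations have unit cost. We use the standard bounds $|E|\le\omega|V|\le\omega(\omega+1)|T|$.

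**Theorem 1.** *Fix $0<\epsilon<1$ and $c>0$. Unless P = NP, no polynomial-time algorithm finds, for every feasible instance, a group $H\ni v_0$ with $w(H)\ge c\cdot OPT$ and $\underline d(v)\le d_H(v)\le(1+\epsilon)\overline d(v)$ for all $v\in H$. This holds even when $\omega=2$ and $M=O(|V|/\epsilon)$.*

*Proof.* We reduce from Partition [7]: given positive integers $c_1,\dots,c_k\le S$ with sum $2S$, decide whether some of them sum to $S$.

Join $v_0$ to a vertex $z$ by $k$ paths $v_0x_iy_iz$, with edge weights $c_i,5S,c_i$ in that order. Give each $x_i$ and each $y_i$ a pendant neighbor, through an edge of weight $S$. All density ranges are $[S,2S]$, and $h=3$. Let $w(z)=1$, and let all other vertex weights be zero.

The bags $\{v_0,z\}$, $\{v_0,z,x_i\}$, $\{z,x_i,y_i\}$ and the pendant edges form a decomposition of width two. Moreover, $Q\le4\Delta/\epsilon$. The instance is feasible: take $v_0$, all $x_i$, and their pendants.

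Suppose that $\sum_{i\in I}c_i=S$. Take $v_0$, $z$, the $x_i$ with $i\in I$, the $y_i$ with $i\notin I$, and their pendants. This group is feasible, so $OPT=1$ and the algorithm must select $z$.

Conversely, suppose that the output contains $z$. It cannot contain both $x_i$ and $y_i$, since $5S>(1+\epsilon)2S$. The lower bounds at $v_0$ and $z$ then give two disjoint index sets, each of sum at least $S$. Both sums must equal $S$. □

On these instances every edge weight and every bound is at most $5\Delta/\epsilon$ grid steps. The running time stated in [11] is therefore polynomial, whether $M$ counts levels of density or levels of edge weight. This is why that statement needs the qualification. Theorem 1 also implies the inapproximability result [11, Theorem 1].

## 3 RELATED WORK

**Degree constraints on graphs of small width.** The closest work is [11], and we know of no other proof of its guarantee. We compare with the derivation in its Sections 5.2–5.4. The online supplement, to which it defers the rounding details and the proof, was not available to us. Tables that count selected neighbors go back to Telle and Proskurowski [13]. Chatterjee et al. [3] recently used them for domination with personal quotas, with five node types in a nice decomposition.

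**Edge partitions and elimination.** Merging disjoint edge sets is the idea behind the branch decompositions of Robertson and Seymour [10]. Van Rooij et al. [14] apply it to generalized domination, and their program is the closest relative of our recurrence. Our merging order is that of variable elimination [2, 5].

**Rounding and convolution.** Rounding the input of a dynamic program is classical [6]. Lampis [8] obtains approximation schemes that relax degree bounds on graphs of small width. Section 5 uses scaling in the manner of Zwick [15], and the heavy–light argument of Sleator and Tarjan [12]. Approximate convolution has been combined with that argument before, for tree sparsity [1, 9].

**Summary.** None of these techniques is new. Our contribution is to use them to shorten the proof for DCSGQ, to correct its statement, and to reach its printed time exponent.

## 4 ALGORITHM WITH ONE RECURRENCE (MERGE)

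Delete all vertices outside $N_G^h(v_0)$ from $G$ and from the bags. This enforces the distance constraint and leaves a connected graph. We assume that an edge remains, since otherwise $\{v_0\}$ is the only candidate.

We first solve an *integer instance*, given by integer edge weights $a(e)\ge0$ and intervals $I_v\subseteq\{0,\dots,Q\}$. A group is *valid* if it contains $v_0$ and each member $v$ has its density under $a$ in $I_v$.

### 4.1 Pieces and Profiles

**Definition 3 (Piece and table).** A *piece* is a nonempty set $F\subseteq E$, and $V(F)$ is the set of its endpoints. A vertex of $V(F)$ is *closed* if all of its edges lie in $F$. The other vertices of $V(F)$ form the *boundary* $\partial F$.

For $X\subseteq V(F)$, the *load* of $v\in X$ is the total $a$-weight of the edges of $F$ that join $v$ to $X$. Vertices of $V(F)\setminus X$ have load $\bot$. The set $X$ is *admissible* if

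- it contains $v_0$ whenever $v_0\in V(F)$;
- no load exceeds $Q$;
- each closed $v\in X$ has its load in $I_v$.

The *profile* of $X$ is its list of loads on $\partial F$. Its *value* is the total weight of its closed vertices. The table entry $W_F(s)$ is the largest value of an admissible set with profile $s$, or $-\infty$ if there is none.

For $F=E$, the admissible sets are exactly the valid groups. The only entry of $W_E$ is therefore the optimum of the integer instance.

### 4.2 Design of Merge

Let $F,F'$ be disjoint pieces, $U=F\cup F'$, and $D=\partial F\cup\partial F'$. A vertex common to the two pieces lies in both boundaries. The vertices that become closed in $U$ are those of $Z=D\setminus\partial U$.

For profiles $s,s'$ of $F,F'$, define $t=s+s'$ on $D$ by adding entries at common vertices and copying the others. Here $\bot+\bot=\bot$, and $s+s'$ is undefined if $\bot$ meets a number. Call $t$ *acceptable* if no entry exceeds $Q$ and $t(v)\in I_v\cup\{\bot\}$ for all $v\in Z$. Let $g(t)$ be the total weight of the vertices $v\in Z$ with $t(v)\ne\bot$.

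**Lemma 1.** *Let $C(t)=\max_{s+s'=t}\big(W_F(s)+W_{F'}(s')\big)$. Then*

$$W_U(p)=\max\{\,C(t)+g(t)\ :\ t\text{ is acceptable and }t|_{\partial U}=p\,\}.\tag{1}$$

*Proof.* Sets $X\subseteq V(U)$ correspond bijectively to pairs $Y=X\cap V(F)$, $Y'=X\cap V(F')$ that agree on the common vertices. The pieces share no edge, so the loads of $X$ on $D$ are $t=s+s'$, where $s,s'$ are the profiles of $Y,Y'$. A vertex outside $D$ is closed in one piece and absent from the other, so its load and its test are unchanged. Since loads are nonnegative, $X$ is admissible exactly when $Y,Y'$ are admissible and $t$ is acceptable. In that case its profile is $t|_{\partial U}$, and its value is the sum of their values plus $g(t)$. □

To *merge* two pieces is to replace them by their union and compute its table by (1).

**Algorithm 1** `Merge`

1. Root $T$. Let $B(v)$ be the highest bag containing $v$, and order the vertices by nonincreasing depth of $B(v)$.
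2. Make each edge a piece. Fill its table by trying the four subsets of its ends.
3. For each $v$ in order, merge all pieces that have $v$ on their boundary, adding them one at a time to a growing piece. Call this the *round of $v$*.
4. Follow the maximizers in (1) from $W_E$ back to the edges, and return the selected vertices.

### 4.3 Performance Analysis

**Lemma 2.** *Every piece in the round of $v$ has its boundary inside $B(v)$. Every piece that enters the round is a single edge or has at most $\omega$ boundary vertices. After the last round, the only piece is $E$.*

*Proof.* A vertex is closed from the end of its round onward. By induction, a piece $F$ that enters the round of $v$ is either an edge or the result of the round of an earlier vertex $u$. In the second case $\partial F\subseteq B(u)\setminus\{u\}$. In both cases $\partial F$ lies in some bag $B$.

Let $x\in\partial F$. Both $B(x)$ and $B(v)$ lie on the path from $B$ to the root. Since $x$ is not closed, it does not precede $v$, so $B(x)$ is no deeper than $B(v)$. Thus $B(v)$ lies between $B$ and $B(x)$, and hence contains $x$. Merging creates no new boundary vertices, which completes the induction.

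At the end all boundaries are empty. Since $G$ is connected, only one piece remains. □

**Theorem 2. (Performance bound and time complexity).** *Consider a feasible DCSGQ instance under the assumptions of Definition 1, with a tree decomposition $T$ of width $\omega$. In $O(|T|2^\omega M^{2\omega+1})$ time, `Merge` finds a group $H$ with $v_0\in H\subseteq N_G^h(v_0)$ such that i) $w(H)\ge OPT$, and ii) every $v\in H$ satisfies*

$$\underline d(v)\le\tilde d_H(v)\le(1+\epsilon)\overline d(v)\quad\text{and}\quad(1-\epsilon)\underline d(v)\le d_H(v)\le(1+\epsilon)\overline d(v).$$

*Proof.* Take $a(e)=\lceil f(e)/\rho\rceil$ and $I_v=\{j\in\mathbb Z:\underline d(v)\le j\rho\le(1+\epsilon)\overline d(v)\}$. Rounding adds less than $\rho$ to each edge. Hence, for every group $X$ and every $v\in X$,

$$0\le\tilde d_X(v)-d_X(v)\le\Delta\rho\le\epsilon\,\underline d(v).\tag{2}$$

By (2), an optimal DCSGQ group is valid, and every valid group satisfies ii). By Lemmas 1 and 2, `Merge` returns a heaviest valid group. This proves i) and ii).

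By Lemma 2, the growing piece has at most $(M+1)^{\omega+1}$ profiles. The piece added to it has at most $(M+1)^\omega$ finite entries, where for a single edge we use $4\le M+1$. A merge thus takes $O(\omega(M+1)^{2\omega+1})$ time. The pieces of each round are found by filing every piece under its earliest boundary vertex.

There are $|E|-1=O(\omega^2|T|)$ merges. Since $M\ge3$, every fixed $c$ satisfies

$$\omega^c(M+1)^{2\omega}\le\omega^c(16/9)^\omega M^{2\omega}=O(2^\omega M^{2\omega}),\tag{3}$$

and the time bound follows. □

**Remark.** The loss forced by Theorem 1 can be moved to the objective. Round the edge weights down instead, and keep the ranges $[\underline d(v),\overline d(v)]$. The output then satisfies $\underline d(v)\le d_H(v)\le(1+\epsilon)\overline d(v)$ in the original weights. It is at least as heavy as every feasible group whose members all exceed their lower bounds by at least $\epsilon\underline d$, because such groups remain valid.

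## 5 HYBRID APPROACH (MERGE-HYBRID)

This section removes one factor of $M$ from the running time by evaluating some merges approximately. We use the fast Fourier transform (FFT) [4], which multiplies two polynomials in $O(N\log N)$ arithmetic operations when the exponents of their product lie in a box of $N$ integer points.

**Theorem 3.** *Under the hypotheses of Theorem 2, a group $H$ with $v_0\in H\subseteq N_G^h(v_0)$, $w(H)\ge(1-\epsilon)OPT$ and property ii) can be found in $O(|T|2^\omega M^{2\omega})$ time.*

*Proof.* Use the same integer instance and the same rounds. Call a merge *cheap* if it takes $O(\omega^c(M+1)^{2\omega})$ time for an absolute constant $c$. By (3), we can afford $O(|E|)$ cheap merges. A direct merge of two pieces with at most $\omega$ boundary vertices each is cheap.

If $\omega=1$, all pieces in the round of $v$ have boundary $\{v\}$, except possibly one single edge. Merging that edge last makes every merge cheap.

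Let $\omega\ge2$. By Lemma 2, every boundary entering the round of $v$ lies in $B(v)$, contains $v$, and has size at most $\omega$. If $|B(v)|\le\omega$, all merges in the round are cheap. Otherwise, assign each piece to a vertex of $B(v)\setminus\{v\}$ that its boundary misses, and cheaply merge the pieces assigned to the same vertex.

This leaves pieces $F_1,\dots,F_r$ with $r\le\omega$, each with at most $\omega$ boundary vertices. Number them so that $|F_1|\le\dots\le|F_r|$. For $i=2,\dots,r$, merge $F=F_1\cup\dots\cup F_{i-1}$ with $F'=F_i$. The merge for $i=2$ is cheap. For $i>2$ there are three cases.

**Case I: $i=r$.** This merge closes $v$, so $s'(v)$ affects only $W_{F'}(s')$ and the test at $v$. For each value of $s(v)$ and each choice of $s'$ away from $v$, precompute the best $s'(v)$ with $s(v)+s'(v)\in I_v\cup\{\bot\}$. This examines at most $(M+1)^{\omega+1}$ combinations. At most $(M+1)^{\omega+1}(M+1)^{\omega-1}$ pairs then remain, so the merge is exact and cheap.

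**Case II: $i<r$ and $|F_i|>M$.** Evaluate (1) directly, at the cost of $M+1$ cheap merges. The next merge unites two pieces of more than $M$ edges each. It therefore raises $\sum_P\max(0,|P|-M)$, summed over the current pieces $P$, by $M$. This sum never decreases and never exceeds $|E|$. Hence Case II occurs at most $|E|/M$ times.

**Case III: $i<r$ and $|F_i|\le M$.** Here $\omega\ge4$, and $U=F\cup F'$ has at most $K=2\omega M$ vertices. Put $\delta=\epsilon/(\omega(1+\log_2M))$. The *scales* are $1$ and the positive numbers $2^jw(u)$ with $u\in V(U)$ and $0\le j\le\lceil\log_2K\rceil$.

For each scale $\tau$, cap the finite entries of both tables at $\tau$, round them down to multiples of $\eta=\delta\tau/4$, and compute $C$ for the rounded tables. In (1), use for each $t$ the largest result over all scales.

To compute $C$ at one scale, fix the set of vertices of $D$ whose load is not $\bot$. Encode each table as $\sum_s\mathbf x^sy^{W(s)/\eta}$, summing over its finite rounded entries that match this set. Here $\mathbf x$ has one variable for each vertex of the set. Then $C(t)/\eta$ is the highest power of $y$ that accompanies $\mathbf x^t$ in the product.

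In total we need $2^{\omega+1}\cdot O(K\log K)$ FFT multiplications of size $O((2M)^{\omega+1}/\delta)$. Since $1/\epsilon<M$, they take $4^\omega M^{\omega+3}(\omega\log M)^{O(1)}$ time. This is cheap, because $(M+1)^{2\omega}\ge4^{\omega-4}M^{\omega+4}$.

**Solution quality.** Every finite computed $C(t)$ is at most the sum of the stored entries of some pair with $s+s'=t$. During backtracking, such a pair is found cheaply by scanning $s$, since $s$ and $t$ determine $s'$. The output is therefore valid, and its weight is at least the final table entry.

It remains to bound that entry from below. Let $H^*$ be an optimal DCSGQ group, and let $b_P$ be the value of $H^*\cap V(P)$ in a piece $P$. We show inductively that the stored entry at the profile of this set is finite and at least $b_P-\lambda_P$. Here $\lambda_P=0$ for an edge, and

$$\lambda_U=\lambda_F+\lambda_{F'}+\begin{cases}\delta\,(b_F+b_{F'})&\text{in Case III,}\\0&\text{otherwise.}\end{cases}$$

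For exact merges this follows from (1). In Case III, put $b=b_F+b_{F'}$. If $b=0$, the claim holds because finite entries stay nonnegative. If $b>0$, the heaviest vertex $u$ counted in $b$ satisfies $w(u)\le b\le Kw(u)$, so some scale has $b\le\tau<2b$. At that scale, capping preserves both inductive bounds, and rounding loses at most $2\eta\le\delta b$.

Charge $\delta w(u)$ to each vertex $u$ counted in $b$. Such a vertex is closed, so every merge that charges it involves one fixed edge $e$ at $u$. In a round with such a merge, $e$ lies in some $F_j$ with $j<r$ and $|F_j|\le M$. It ends the round in a piece of at least $2|F_j|$ edges. There are thus at most $1+\log_2M$ such rounds, each with fewer than $\omega$ merges of Case III.

Each $u\in H^*$ is therefore charged at most $\epsilon w(u)$. Hence $\lambda_E\le\epsilon\cdot OPT$, and the final entry is at least $(1-\epsilon)OPT$. □

## 6 CONCLUSION

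When subproblems are disjoint edge sets, the treewidth guarantee for DCSGQ follows from one recurrence, one observation about bags, and one rounding inequality. A further speed-up attains the printed time bound with $\omega$ equal to the width. The lower density bounds are exact in the discretized weights, and Theorem 1 shows that they cannot also be exact in the original weights unless P = NP.
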